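\documentclass[12pt]{article}
\usepackage{lmodern}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[semicolon,round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{A short proof of the group consensus characterization of the row geometric mean ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Csat\'o has shown that the row geometric mean gives the only ranking method for pairwise comparison matrices that is anonymous, aggregation invariant and responsive. A direct proof of this theorem is presented. Given two alternatives, the matrix is aggregated with one 3-cycle for each remaining alternative. This keeps the order of the pair, and leaves their mutual comparison as the only difference between them, so responsiveness settles the order. The argument needs a single aggregation and no auxiliary property of ranking methods.

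\vspace{.5em}
\noindent \textit{Keywords}: pairwise comparisons; ranking; geometric mean; characterization

\vspace{.5em}
\noindent \textbf{\emph{JEL} classification number}: C44, D71

\vspace{.5em}
\noindent \textbf{\emph{MSC} class}: 90B50, 91B08
\end{abstract}

\section{Introduction} \label{Sec1}

A pairwise comparison matrix records, for any two alternatives, the factor by which a decision maker prefers one to the other \citep{Saaty1980}. Such judgements may contradict each other, hence there are many ways to turn them into a \emph{ranking}, and axioms help to choose among them.

The \emph{row geometric mean} \citep{CrawfordWilliams1985} is well supported in this respect. Its weights have been characterized by \citet{Fichtner1984}, \citet{BarzilaiCookGolany1987} and \citet{Csato2019}, while \citet{BozokiCsato2026} survey several properties that it has and the eigenvector method lacks. The induced ranking has been characterized by \citet[Theorem~6.1]{Csato2018} with three axioms: anonymity, aggregation invariance and responsiveness.

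The original proof of this last result, the only one known to us, takes several stages. Three further properties of ranking methods are derived from the axioms. A matrix in which two rows have the same product is then brought to a special form in four steps. The ranking for that form is found by a case analysis, and unequal row products are finally reduced to equal ones.

Related arguments have a long history in social choice theory. \citet{Young1974} and \citet{NitzanRubinstein1981} characterize the Borda rule with a consistency axiom analogous to aggregation invariance, and \citet{BubboloniGori2022} extend Young's theorem to networks. Young's linear algebraic approach and the cycle--cocycle decomposition of \citet{Zwicker1991} are still in use \citep{BrandlPeters2019, GotoNakada2026}. Elementary treatments of the Borda rule are given by \citet{HanssonSahlquist1976} and \citet{Mihara2017}, but they concern preference profiles and assume a cancellation axiom.

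The closest works to ours are \citet{Bouyssou1992} and \citet{Csato2019}, where invariance under changes along cycles is itself an axiom. The former combines it with neutrality and monotonicity to characterize the net flow method. The latter transforms any pairwise comparison matrix into a consistent one by successive multiplications along 3-cycles.

We give a proof of the full theorem of \citet{Csato2018} that consists of one construction and two observations on symmetry. The idea of modifying a matrix along cycles is taken from the two papers above. Both observations are classical, too: a symmetric 3-cycle forces a tie (see, e.g., \citealp{Rubinstein1980}), and symmetry with responsiveness decides between two alternatives \citep{May1952}. Our contribution is the construction that joins them. It uses only the 3-cycles through the two alternatives to be compared, with explicit values that make these two alternatives perform equally against all others.

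Sections~\ref{Sec2} and \ref{Sec3} contain the definitions and the axioms. Section~\ref{Sec4} checks that the row geometric mean ranking meets the axioms, and Section~\ref{Sec5} proves its uniqueness. Section~\ref{Sec6} compares the argument with the earlier ones.

\section{Preliminaries} \label{Sec2}

We keep the notation of \citet{Csato2018}. The set of alternatives is $N = \{ 1,2, \dots ,n \}$, where $n \geq 2$ is fixed.

\begin{definition} \label{Def21}
\emph{Pairwise comparison matrix}:
An $n \times n$ matrix $\mathbf{A} = [a_{ij}]$ with positive entries is a \emph{pairwise comparison matrix} if $a_{ij} a_{ji} = 1$ for all $i,j \in N$.
\end{definition}

These matrices form the set $\mathcal{A}^{n \times n}$. Their diagonal entries are equal to $1$.

A \emph{ranking} is a complete and transitive binary relation $\succeq$ on $N$, with strict part $\succ$ and indifference part $\sim$. By completeness, exactly one of $i \succ j$, $i \sim j$ and $j \succ i$ holds for any $i,j \in N$.

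\begin{definition} \label{Def22}
\emph{Ranking method}:
A \emph{ranking method} $g$ associates a ranking $\succeq^g_{\mathbf{A}}$ with each $\mathbf{A} \in \mathcal{A}^{n \times n}$.
\end{definition}

Write $P_i(\mathbf{A}) = \prod_{k=1}^n a_{ik}$ for the product of row $i$, so the geometric mean of this row is $P_i(\mathbf{A})^{1/n}$.

\begin{definition} \label{Def23}
\emph{Row geometric mean ranking method} ($RGM$):
This method is given by $i \succeq^{RGM}_{\mathbf{A}} j \iff P_i(\mathbf{A}) \geq P_j(\mathbf{A})$.
\end{definition}

\section{Axioms} \label{Sec3}

The first two axioms come from \citet{Csato2017}, the third from \citet{Csato2018}.

For a permutation $\sigma$ of $N$, let $\sigma(\mathbf{A})$ be the matrix obtained from $\mathbf{A}$ by renaming each alternative $i$ as $\sigma(i)$. Its entry in position $(\sigma(i), \sigma(j))$ is $a_{ij}$.\footnote{~The formula for $\sigma(\mathbf{A})$ printed in \citet{Csato2018} corresponds to renaming by $\sigma^{-1}$. We use the convention under which Axiom~\ref{Axiom1} has its intended meaning, independence of the labels. The proof of uniqueness is valid under both conventions, since it applies the axiom only when $\sigma(\mathbf{A}) = \mathbf{A}$.}

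\begin{axiom} \label{Axiom1}
\emph{Anonymity} ($ANO$):
For all $\mathbf{A} \in \mathcal{A}^{n \times n}$, all permutations $\sigma$ of $N$ and all $i,j \in N$, we have $i \succeq^g_{\mathbf{A}} j \iff \sigma(i) \succeq^g_{\sigma(\mathbf{A})} \sigma(j)$.
\end{axiom}

The opinions of several decision makers are combined as in \citet{AczelSaaty1983}.

\begin{definition} \label{Def31}
\emph{Aggregate}:
The \emph{aggregate} of $\mathbf{A}^{(1)}, \dots ,\mathbf{A}^{(m)} \in \mathcal{A}^{n \times n}$ is their entrywise geometric mean, that is, the matrix $\mathbf{B} \in \mathcal{A}^{n \times n}$ with $b_{ij}^m = a_{ij}^{(1)} \cdots a_{ij}^{(m)}$ for all $i,j \in N$.
\end{definition}

\begin{axiom} \label{Axiom2}
\emph{Aggregation invariance} ($AI$):
Whenever $\mathbf{B}$ is the aggregate of $\mathbf{A}^{(1)}, \dots ,\mathbf{A}^{(m)}$ and $i \succeq^g_{\mathbf{A}^{(\ell)}} j$ for every $\ell$, we have $i \succeq^g_{\mathbf{B}} j$. If, in addition, $i \succ^g_{\mathbf{A}^{(\ell)}} j$ for some $\ell$, then $i \succ^g_{\mathbf{B}} j$.
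\end{axiom}

In particular, suppose that all members of a group except one are indifferent between $i$ and $j$. Then the group orders this pair exactly as the remaining member does. For a strict preference this is the second part of $AI$, and for a tie it is the first part applied in both directions.

\begin{axiom} \label{Axiom3}
\emph{Responsiveness} ($RES$):
Whenever $i \neq j$, $i \succeq^g_{\mathbf{A}} j$, and $\mathbf{A}' \in \mathcal{A}^{n \times n}$ differs from $\mathbf{A}$ only in that $a'_{ij} > a_{ij}$ (and so $a'_{ji} < a_{ji}$), we have $i \succ^g_{\mathbf{A}'} j$.
\end{axiom}

\section{Analysis of the row geometric mean ranking method} \label{Sec4}

One half of the characterization is a routine check, as in \citet[Proposition~5.2]{Csato2018}.

\begin{proposition} \label{Prop41}
$RGM$ meets $ANO$, $AI$ and $RES$.
\end{proposition}

\begin{proof}
$ANO$ holds because $P_{\sigma(i)}(\sigma(\mathbf{A})) = P_i(\mathbf{A})$. Each row product of an aggregate is the geometric mean of the corresponding individual row products. This mean is strictly increasing in every argument, which gives $AI$. Raising $a_{ij}$ raises $P_i$ and lowers $P_j$, which gives $RES$.
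\end{proof}

\section{A short proof of the characterization} \label{Sec5}

To find the order of two alternatives, we let the decision maker be joined by $n-2$ others who have cyclic preferences.

\begin{theorem}[{\citealp[Theorem~6.1]{Csato2018}}] \label{Theo51}
A ranking method satisfies $ANO$, $AI$ and $RES$ if and only if it is $RGM$.
\end{theorem}

\begin{proof}
In view of Proposition~\ref{Prop41}, only uniqueness remains. Let $g$ satisfy the three axioms, and fix $\mathbf{A} \in \mathcal{A}^{n \times n}$ and two different alternatives $i$ and $j$.

For each $k \in N \setminus \{ i,j \}$, put $t_k = \sqrt{a_{ik} / a_{jk}}$. Let $\mathbf{T}^{(k)} \in \mathcal{A}^{n \times n}$ have the entry $t_k$ in positions $(i,j)$, $(j,k)$, $(k,i)$, the entry $1/t_k$ in the transposed positions, and $1$ elsewhere. Let $\mathbf{B}$ be the aggregate of $\mathbf{A}$ and these $n-2$ matrices (thus $\mathbf{B} = \mathbf{A}$ if $n=2$). Among the added matrices, only $\mathbf{T}^{(k)}$ can differ from $1$ in positions $(i,k)$ and $(j,k)$, while all of them contribute to position $(i,j)$. Therefore
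\begin{gather}
b_{ik}^{\,n-1} = \frac{a_{ik}}{t_k} = a_{jk} t_k = b_{jk}^{\,n-1} \qquad \text{for all } k \neq i,j, \label{Eq1} \\
b_{ij}^{\,2(n-1)} = a_{ij}^2 \prod_{k \neq i,j} t_k^2 = \frac{a_{ij}}{a_{ji}} \prod_{k \neq i,j} \frac{a_{ik}}{a_{jk}} = \frac{P_i(\mathbf{A})}{P_j(\mathbf{A})}. \label{Eq2}
\end{gather}

\begin{enumerate}[label=\emph{\Roman*}.]
\item
\emph{Method $g$ orders $i$ and $j$ in the same way for $\mathbf{A}$ and for $\mathbf{B}$.}

The cyclic permutation $i \to j \to k \to i$ leaves $\mathbf{T}^{(k)}$ unchanged. So, by $ANO$, in the ranking for $\mathbf{T}^{(k)}$ the relation $i \succ j$ would give $i \succ j \succ k \succ i$, and $j \succ i$ would give $i \succ k \succ j \succ i$. Both contradict transitivity. Hence $i \sim^g_{\mathbf{T}^{(k)}} j$ for every $k$, and the claim follows from $AI$.

\item
\emph{We have $i \succeq^g_{\mathbf{B}} j$ if and only if $b_{ij} \geq 1$.}

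Replace $b_{ij}$ and $b_{ji}$ by $1$, and call the result $\mathbf{C}$. By \eqref{Eq1}, exchanging $i$ and $j$ leaves $\mathbf{C}$ unchanged, so $i \sim^g_{\mathbf{C}} j$ by $ANO$. If $b_{ij} = 1$, then $\mathbf{B} = \mathbf{C}$. Otherwise $RES$ gives $i \succ^g_{\mathbf{B}} j$ when $b_{ij} > 1$, and $j \succ^g_{\mathbf{B}} i$ when $b_{ji} > 1$.
\end{enumerate}

The two claims and \eqref{Eq2} yield
\[
i \succeq^g_{\mathbf{A}} j \iff i \succeq^g_{\mathbf{B}} j \iff b_{ij} \geq 1 \iff P_i(\mathbf{A}) \geq P_j(\mathbf{A}). \qedhere
\]
\end{proof}

\begin{example} \label{Examp51}
Take $n=4$, $i=1$, $j=2$, and the matrix $\mathbf{A}$ below, for which $t_3 = 3$ and $t_4 = 2$:
\[
\mathbf{A} = \begin{bmatrix}
1 & 1/4 & 9 & 8 \\
4 & 1 & 1 & 2 \\
1/9 & 1 & 1 & 5 \\
1/8 & 1/2 & 1/5 & 1
\end{bmatrix}, \qquad
\mathbf{T}^{(3)} = \begin{bmatrix}
1 & 3 & 1/3 & 1 \\
1/3 & 1 & 3 & 1 \\
3 & 1/3 & 1 & 1 \\
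1 & 1 & 1 & 1
\end{bmatrix},
\]
\[
\mathbf{T}^{(4)} = \begin{bmatrix}
1 & 2 & 1 & 1/2 \\
1/2 & 1 & 1 & 2 \\
1 & 1 & 1 & 1 \\
2 & 1/2 & 1 & 1
\end{bmatrix}, \qquad
\left[ b_{k \ell}^{\,3} \right] = \begin{bmatrix}
1 & 3/2 & 3 & 4 \\
2/3 & 1 & 3 & 4 \\
1/3 & 1/3 & 1 & 5 \\
1/4 & 1/4 & 1/5 & 1
\end{bmatrix}.
\]
In $\mathbf{B}$, the first two alternatives perform equally against the other two, and $b_{12} > 1$. The axioms thus force $1 \succ^g_{\mathbf{A}} 2$, in agreement with $P_1(\mathbf{A}) / P_2(\mathbf{A}) = 18/8 = (3/2)^2$.
\end{example}

For completeness, we recall why no axiom can be dropped. The three methods below are those of \citet[Proposition~6.1]{Csato2018}. The case $n=2$ is excluded because the proof above does not need $AI$ there.

\begin{proposition} \label{Prop51}
If $n \geq 3$, then none of $ANO$, $AI$ and $RES$ follows from the other two.
\end{proposition}

\begin{proof}
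The method that always ties all alternatives violates only $RES$. The method that always returns $1 \succ 2 \succ \dots \succ n$ violates only $ANO$. Ranking by row sums satisfies $ANO$ and $RES$. It differs from $RGM$: if $a_{12} = 2$, $a_{23} = 4$ and all other entries above the diagonal are $1$, then the first two rows have equal products but different sums. By Theorem~\ref{Theo51}, it violates $AI$.
\end{proof}

The proof of Theorem~\ref{Theo51} also applies to a bounded scale, such as the interval $[1/9, 9]$, and uses only a part of anonymity and transitivity.

\begin{proposition} \label{Prop52}
Let $\mathcal{D}$ be either $\mathcal{A}^{n \times n}$ or, for some $M > 1$, the set of its matrices with all entries in $[1/M, M]$. Let $g$ associate with each $\mathbf{A} \in \mathcal{D}$ a complete relation on $N$ that has no cycle of the form $i \succ j \succ k \succ i$. Suppose that, on $\mathcal{D}$, $g$ satisfies $AI$ and $RES$, as well as the condition of $ANO$ whenever $\sigma(\mathbf{A}) = \mathbf{A}$. Then $g$ coincides with $RGM$ on $\mathcal{D}$.
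\end{proposition}

\begin{proof}
If $a_{ik}$ and $a_{jk}$ lie in $[1/M, M]$, then so does $t_k$. This interval contains $1$ and is closed under reciprocals and geometric means. Hence $\mathbf{A} \in \mathcal{D}$ implies $\mathbf{T}^{(k)}, \mathbf{B}, \mathbf{C} \in \mathcal{D}$. The proof of uniqueness applies $ANO$ only to permutations that leave the matrix unchanged, and uses transitivity only to exclude strict cycles of length three. It can therefore be repeated word for word.
\end{proof}

\section{Discussion} \label{Sec6}

For a given matrix and pair of alternatives, uniqueness has been obtained from one aggregation, the identities \eqref{Eq1} and \eqref{Eq2}, and the symmetry of the matrices $\mathbf{T}^{(k)}$ and $\mathbf{C}$. The proof of \citet{Csato2018} relies on inversion, rational scale invariance and independence of irrelevant comparisons (Lemmata~4.1--4.3 there). None of these properties is used or derived here. Its two aggregations over families of relabelled matrices and its case analysis of the reduced matrix are not needed either.

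One could also try to reach the theorem through the cycle arguments mentioned in Section~\ref{Sec1}, by showing first that the whole ranking depends only on the row products. Besides observations like our two claims, this route requires a decomposition result: every matrix differs from a consistent one by a product of 3-cycles. \citet{Csato2019} obtains it with a sequence of up to $(n-1)(n-2)/2$ transformations. We avoid this step because $AI$ is a condition on one pair of alternatives at a time. The added matrices may thus depend on the pair, and the inconsistency among the other alternatives can stay where it is.

The construction does need each of the two alternatives to be compared with all others. It would be interesting to find a substitute for it when some comparisons are missing, a setting proposed for further study by \citet{Csato2018}.

\end{document}
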